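# Gaussian Random Features Nearly Match Every Linear Task Encoding for Transfer to Bounded or Kernel Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for transfer in reinforcement learning summarize a new reward by a few linear measurements and then choose a policy. Successor features and forward-backward representations can learn these measurements. RaMP draws random features and linearly recombines their Q-functions. We show that this second design is nearly optimal in its number of features in every finite MDP, for a suitable feature distribution.

Suppose that some method with $K$ linear measurements, learned or random and with any decoder, has regret $\varepsilon$ on all bounded rewards or on a kernel ball of rewards. Then a slightly corrected Q-basis of $\tilde O(K)$ Gaussian features, with an environment-dependent covariance, estimates the values of *all* policies at once with error $\tilde O(\varepsilon)$. For kernel balls, regret $(1+\tau)\varepsilon$ is attainable for any fixed $\tau>0$, and the overhead does not depend on the number of states. If the optimal regret on a kernel ball decays as $K^{-\alpha}$ with $0<\alpha<1/2$, features drawn without knowledge of the dynamics attain that rate. The threshold $1/2$ is sharp. All results assume known dynamics and exact measurements, and they count features rather than samples or computation.

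## 1 Introduction

A generalist agent should study an environment once and then solve many tasks in it. When tasks differ only in their rewards, a common approach is to fix $K$ features, describe each new reward by $K$ regression coefficients, and map the coefficients to a policy [2, 3]. Much work has gone into deciding which features to learn [4, 5, 6].

Chen et al. [1] proposed to draw the features at random. Their method, RaMP, precomputes the Q-function of each feature. At test time it combines this *Q-basis* linearly, scores candidate behaviors, and plans. Their analysis bounds the error through reward approximation, with a factor involving the smallest probability of a state-action pair in the data. They note that the resulting feature count need not be comparable with that of successor features.

The design could be wasteful in three ways. Independent random features might be worse than structured ones. Linear recombination might be worse than a general decoder. Most importantly, a Q-basis predicts the value of every behavior, although the agent only needs to find one good behavior. This leads to our question: *in a given environment, how many more features does a random Q-basis need than the best possible method?*

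We compare against all methods that encode the reward linearly, in any finite MDP with known dynamics.

1. **Acting needs almost as many features as predicting.** For bounded rewards and kernel balls, any method with $K$ features and regret $\varepsilon$ can be replaced by a Gaussian Q-basis that evaluates all policies. The feature count grows by a polylogarithmic factor and the error by one logarithm. The covariance, and small corrections to the basis, depend on the environment (Theorem 1).
2. **For kernel balls, the regret can be matched almost exactly.** A basis of $\tilde O(K)$ learned and isotropic random features attains regret $(1+\tau)\varepsilon$ for fixed $\tau>0$ (Theorem 2).
3. **For kernel balls with slow rates, no feature needs to be learned.** Isotropic random features attain every achievable rate $K^{-\alpha}$ with $0<\alpha<1/2$, up to a constant depending only on $\alpha$. The planner still uses the dynamics (Theorem 3).

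### 1.1 Related Work

Successor features [2] and forward-backward representations [3] are the standard linear task encodings, and Touati et al. [4] compare choices of features empirically. Zheng et al. [7] show that exact forward-backward representations need dimension at least $|\mathcal S||\mathcal A|$.

The closest optimality results in RL are spectral. Ollivier [5] finds the best successor features for three task priors, to first order under strong regularization toward a reference policy. Tang et al. [6] find the minimax rank-$K$ approximation of the delayed advantage of one reference policy. We treat unregularized regret against the optimal policy, and our benchmark allows randomized features and arbitrary decoders.

Randomized linear measurements are also studied in information-based complexity. The Gaussian estimator that we use, and its advantage over deterministic measurements, go back to Mathé [8]. Later work gives lower bounds for particular spaces [9] and general comparisons with deterministic methods that lose polynomial factors [10]. Those results concern approximation. Our hypothesis is weaker, since the competing method only has to output a near-maximizer. Edmonds et al. [12] prove an equivalence of a similar kind, between learning and estimating the optimal loss, under non-interactive local privacy. Appendix B credits the ingredients of our proofs.

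## 2 Preliminaries

**Model.** Fix a reward-free MDP $(\mathcal S,\mathcal A,\mathcal T,\gamma,\mu)$ with finite state and action spaces and possibly stochastic transitions. Let $\Pi$ be a finite set of behaviors, which we call policies. Taking all deterministic stationary policies gives ordinary closed-loop control. Taking $\Pi=\mathcal A^H$ gives the open-loop plans of [1].

Each $\pi$ has a discounted occupancy measure $x_\pi$, and its value under reward $r$ is $Q_r(\pi)=\langle r,x_\pi\rangle$. We identify $\pi$ with this linear functional and write

$$\mathcal X=\{x_\pi:\pi\in\Pi\},\qquad h(r)=\max_{x\in\mathcal X}\langle r,x\rangle,\qquad \mathrm{Reg}(r,x)=h(r)-\langle r,x\rangle .$$

**Reward classes.** Test rewards lie in the unit ball $\mathcal R$ of a norm $\|\cdot\|$ on a subspace $E\subseteq\mathbb R^{\mathcal S\times\mathcal A}$. The dual norm is $\|\cdot\|_*$. The largest possible regret is $\Delta=\max_{x,x'\in\mathcal X}\|x-x'\|_*$, which we assume is positive.

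Let $\kappa\ge1$ be the Gaussian type-2 constant of the norm. It is the least number such that

$$\mathbb E\Big\|\sum_i g_ir_i\Big\|^2\le\kappa^2\sum_i\|r_i\|^2$$

for all finite families $r_i\in E$ and independent standard normal $g_i$. Two cases matter most.

- For *bounded rewards*, the norm is $\|\cdot\|_\infty$ on $\mathbb R^{\mathcal S\times\mathcal A}$, and $\kappa^2=O(\log(2|\mathcal S||\mathcal A|))$.
- For a *kernel ball*, the norm comes from an inner product, and $\kappa=1$. Examples are RKHS balls and the unit ball of $L^2(\rho)$ for a data distribution $\rho$ of full support.

**Problem setup.** A *$K$-feature scheme* consists of a random seed $\omega$, a linear map $\Phi_\omega:E\to\mathbb R^K$, and a decoder $D_\omega:\mathbb R^K\to\mathcal X$, all measurable. Everything may depend on the MDP and on $\mathcal R$. The *regret* of the scheme is

$$\sup_{r\in\mathcal R}\ \mathbb E_\omega\,\mathrm{Reg}\big(r,D_\omega(\Phi_\omega r)\big),$$

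and $\varepsilon_K^*$ is the infimum over all such schemes.

Least-squares and ridge coefficients are linear in $r$. The definition therefore includes successor features with any basis, forward-backward representations, and RaMP. It also includes any method that sees only $K$ non-adaptively chosen reward values.

## 3 Gaussian Q-Bases for Cross-Reward Transfer

### 3.1 Key Idea: Turning a Good Actor into a Good Predictor

Suppose that a scheme acts well on every reward. We run it on a random reward $v$ hidden under Gaussian noise. The noise is chosen by optimal experimental design, so that the scheme learns little about $v$ outside a few directions.

Now replace $v$ by its conditional mean given the policy that the scheme returned. Because the scheme acts well, the expected optimal value falls by only about $\varepsilon$. Because it learned little, the second moment of a subgaussian $v$ falls by a constant factor. After logarithmically many repetitions almost nothing is left, so the expected optimal value was small from the start. By duality, a bound on this quantity for all subgaussian rewards gives an accurate Gaussian Q-basis.

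### 3.2 Offline Training: Building the Q-Basis

A *Gaussian Q-basis* is specified by an inner product $B$ on $E$, a subspace $V\subseteq E$ of codimension $d$, and an integer $n$.

- The *learned features* $e_1,\dots,e_d$ are a $B$-orthonormal basis of the $B$-orthogonal complement of $V$.
- The *random features* $\phi_1,\dots,\phi_n$ are independent standard Gaussian vectors of the Euclidean space $(V,B)$.

The basis function of a feature $\phi$ is $\psi_\phi(\pi)=\langle\phi,x_\pi-u_\pi\rangle$, where $u_\pi$ is a fixed correction of small dual norm. When $u_\pi=0$, this is exactly the Q-value of $\pi$ with $\phi$ as the reward. Corrections are used only in Theorem 1. They discard parts of an occupancy that matter little for $\mathcal R$ but would pick up much noise.

For kernel balls, the learned features can be chosen without reward labels. With $g$ a standard Gaussian reward in $E$, solve the convex program

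$$\min\big\{\mathbb E\,h\big((I-Z)g\big):\ 0\preceq Z\preceq I,\ \operatorname{tr}Z\le D\big\}.\tag{1}$$

Let $V$ be the span of the eigenvectors of a minimizer with eigenvalue at most $1/2$. A stochastic subgradient of (1) takes one call to a planner on a random reward.

### 3.3 Online Planning: Recombining the Basis

Given a reward $r$, form

$$\hat r=\sum_{j\le d}\langle e_j,r\rangle_B\,e_j+\frac1n\sum_{k\le n}\langle\phi_k,r\rangle_B\,\phi_k,\qquad \hat Q(\pi)=\langle\hat r,x_\pi-u_\pi\rangle .\tag{2}$$

As in [1], $\hat Q$ is a linear combination of the basis functions, with weights linear in $r$.

The *greedy planner* maximizes $\hat Q$ over $\Pi$. The *soft planner* has a reference distribution $\nu_0$ on $\Pi$ and a budget $L$, both chosen offline. It samples from a distribution $\nu$ that maximizes $\mathbb E_\nu\hat Q$ subject to $\mathrm{KL}(\nu\|\nu_0)\le L$.

### 3.4 Theoretical Justifications

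Constants in $O(\cdot)$ are universal. The explicit form of Theorem 1 and all proofs are in Appendix A.

**Theorem 1 (From acting to predicting; abridged).** *Suppose that a scheme with $K\ge1$ features has regret at most $\varepsilon\in(0,\Delta]$, and let $\ell=\log(4K\kappa\Delta/\varepsilon)$. There is a Gaussian Q-basis with $d=O(K\ell^3)$, $n=O(\kappa^2K\ell^2)$ and $\|u_\pi\|_*=O(\ell\varepsilon)$ such that, for every $r\in\mathcal R$,*

$$\mathbb E\max_{\pi\in\Pi}|\hat Q(\pi)-Q_r(\pi)|=O(\ell\varepsilon).$$

*In particular, the greedy planner has regret $O(\ell\varepsilon)$.*

The bounds do not depend on $|\Pi|$, and the horizon enters only through $\log\Delta$. All $d+n$ features can also be drawn i.i.d. from a single Gaussian distribution (Remark 1). The explicit version gives error $O(q\varepsilon)$ for any fixed $q$, with a feature count growing as $K^{1+1/q}$.

In the next two theorems, $\mathcal R$ is a kernel ball, $B$ is its own inner product, and $u_\pi=0$.

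**Theorem 2 (Matching the regret).** *Suppose that a scheme with $K\ge1$ features has regret at most $\varepsilon\in(0,\Delta]$ on a kernel ball. Let $\tau\in(0,1]$ and $\ell=\log(4K\Delta/(\tau\varepsilon))$.*

*(a) Some Gaussian Q-basis with $d=O(K\ell^3)$ and $n=O(K\ell^4/\tau^3)$, used with a soft planner, has regret at most $(1+\tau)\varepsilon$.*

*(b) Let $V$ come from (1) with $D=CK\ell^3$, for a large universal constant $C$. Then $d\le2D$, and the greedy planner has regret at most $\varepsilon$ with $n=O(K\ell^4+\ell^2\log|\Pi|)$.*

For the open-loop plans of [1], the term $\log|\Pi|$ is at most $H\log|\mathcal A|$.

Finally, take $d=0$, so that the features do not depend on the dynamics. Let $\varepsilon_n^{\rm rand}$ be the infimal regret of a soft planner with $n$ such features, with $\hat r=0$ if $n=0$. Let $\mathsf e_k$ be the least radius at which $2^k$ dual-norm balls centered in $\operatorname{conv}\mathcal X$ cover $\operatorname{conv}\mathcal X$.

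**Theorem 3 (When feature learning does not help).** *For $\alpha\in(0,1/2)$ there is a constant $C_\alpha$ such that, for every finite MDP, every kernel ball and every $n\ge1$,*

$$\varepsilon_n^{\rm rand}\le C_\alpha\,n^{-\alpha}\max_{0\le k\le n}(k+1)^\alpha\varepsilon_k^* .$$

*Moreover, the three quantities*

$$\sup_{k\ge0}(k+1)^\alpha\varepsilon_k^*,\qquad\sup_{k\ge0}(k+1)^\alpha\varepsilon_k^{\rm rand},\qquad\sup_{k\ge0}(k+1)^\alpha\mathsf e_k$$

*agree up to factors depending only on $\alpha$.*

In this range, the metric entropy of the occupancy measures determines the optimal rate of transfer, and random features attain it.

## 4 Ablation of Design Choices

We use examples to answer three questions. **(1)** Are random features needed? **(2)** Are learned features needed? **(3)** Is linearity of the encoding needed? In each example, rewards are supported on $N$ absorbing states. They are parametrized so that moving to state $i$ has value $r_i$.

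**Proposition 4.** *Let $\mathcal R=\{r:\sum_ir_i^2\le1\}$.*

*(a) In a deterministic binary tree of depth $H\ge2$ with $N=2^H$ leaves, every scheme with a non-random map $\Phi$ and $K\le N/2$ has regret at least $1/4$. With $n$ isotropic Gaussian features, the greedy planner has regret at most $6\sqrt{2H/n}$.*

*(b) For every $K\ge1$ there is a family of environments, each with $\varepsilon_1^*=0$, with the following property. Any distribution of $K$-feature maps shared by the family has regret at least $1/(80\sqrt K)$ in one of them, whatever the decoder.*

Part (a) is the classical gap of [8] written as an MDP. It shows that fixed features can be exponentially less efficient in the worst case over rewards. Part (b) shows that Theorem 3 fails for every $\alpha>1/2$, for any features that ignore the dynamics.

For question (3), take the same tree with $r\in\{\pm1\}^N$. A nonlinear encoder names a best leaf with $H$ bits. Determining all values with error below $1$ takes $2^H$ bits. Acting can therefore be exponentially cheaper than predicting when the encoding is not linear.

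## 5 Discussion

For bounded and kernel rewards, a Gaussian Q-basis loses only logarithmic factors against any linear task encoding. For kernel balls with rates slower than $K^{-1/2}$, isotropic features already attain the optimal rate.

The results have limits. They do not bound the data or computation needed to learn the Q-basis, the corrections or the reference distribution. They hold in expectation for a reward chosen before the features are drawn. Theorem 1 says little when $\kappa$ is large, as it is for the $\ell_1$ ball generated by single-goal rewards. We also do not know whether its logarithmic loss in error can be removed for bounded rewards while keeping polylogarithmic overhead.

---

# Supplementary Materials

## A Detailed Theoretical Results

### A.1 Formal Statement

**Theorem 5.** *Suppose that a scheme with $K\ge1$ features has regret at most $\varepsilon\in(0,\Delta]$. For an integer $q\ge1$, set*

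$$\eta^{-1}=8q\kappa+2\sqrt{\log(2\Delta/\varepsilon)},\qquad m_0=\frac{4K}{\eta^2},\qquad\Lambda=\Big(\frac{m_0\Delta^2}{\varepsilon^2}\Big)^{1/q},\qquad m=\Lambda m_0 .$$

*There is a Gaussian Q-basis with*

$$n=\lceil m\rceil,\qquad d\le1+\frac m{\kappa^2}\Big\lceil\log_2\frac\Delta\varepsilon\Big\rceil,\qquad\|u_\pi\|_*\le30q\varepsilon,$$

*such that $\mathbb E\max_\pi|\hat Q(\pi)-Q_r(\pi)|\le120q\varepsilon$ for every $r\in\mathcal R$.*

Theorem 1 is the case $q=\lceil\ell\rceil$. Indeed, then $m_0=O(\kappa^2K\ell^2)$ and $m_0\Delta^2/\varepsilon^2=e^{O(\ell)}$, so $\Lambda=O(1)$.

### A.2 Deferred Proofs

We write $I(\cdot\,;\cdot)$ for mutual information in nats, and fix some $x_0\in\mathcal X$. We use two standard facts about Gaussian vectors.

- *Comparison.* If $\xi,\xi'$ are centered Gaussian and $\operatorname{Cov}\xi\preceq\operatorname{Cov}\xi'$, then $\mathbb Ep(\xi)\le\mathbb Ep(\xi')$ for convex $p$. This is Jensen's inequality, since $\xi'$ has the law of $\xi$ plus independent centered noise.
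- *Concentration.* A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\sigma^2}$.

#### A.2.1 Three basic lemmas

**Lemma 6 (Error of the estimator; cf. [8]).** *Let $T$ be a compact set of functionals. Let $g$ be standard Gaussian in $(V,B)$, and put $w=\mathbb E\max_{y\in T}\langle g,y\rangle$. The error $\zeta=\hat r-r$ in (2) lies in $V$, and*

$$\mathbb E\max_{y,y'\in T}\langle\zeta,y-y'\rangle\le6\|r\|_B\,w/\sqrt n .$$

*Proof.* The function $p(z)=\max_{y,y'}\langle z,y-y'\rangle$ is a seminorm with $\mathbb Ep(g)=2w$. Let $v$ be the $B$-orthogonal projection of $r$ onto $V$. Then $\zeta=\frac1n\sum_k\langle\phi_k,v\rangle_B\phi_k-v\in V$, and we may assume $v\ne0$.

Put $e=v/\|v\|_B$ and $\chi^2=\sum_k\langle\phi_k,e\rangle_B^2$. Then $\zeta$ has the law of

$$\|v\|_B\big[(\chi^2/n-1)e+(\chi/n)g^\perp\big],$$

where $g^\perp$ is the component of an independent $g$ orthogonal to $e$. By comparison, $\mathbb Ep(g^\perp)\le2w$ and $p(e)\le\sqrt{\pi/2}\cdot2w$. Also $\mathbb E|\chi^2/n-1|\le\sqrt{2/n}$ and $\mathbb E\chi\le\sqrt n$. The claim follows from $1+\sqrt\pi<3$. ∎

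In particular, maximizing $\hat r$ instead of $r$ over $T$ loses at most $6\|r\|_Bw/\sqrt n$ in expectation.

**Lemma 7 (Running a scheme on a noisy reward).** *Let a scheme have regret at most $\varepsilon$. Let $v\in\mathcal R$ be random, and let $\xi$ be centered with $\mathbb E\|\xi\|^2\le1$. Suppose that $v,\xi,\omega$ are independent. For $\theta>0$, let $X$ be the output on the reward $(v+\xi)/(1+\theta)$. Then*

$$\mathbb E\,\mathrm{Reg}(v,X)\le(1+\theta)\varepsilon+\mathbb E\langle\xi,X\rangle+2\Delta\sqrt{\Pr(\|\xi\|>\theta)} .$$

*Proof.* Jensen's inequality gives $\mathbb Eh(v)\le\mathbb Eh(v+\xi)$. Hence

$$\mathbb E\,\mathrm{Reg}(v,X)\le\mathbb E\,\mathrm{Reg}(v+\xi,X)+\mathbb E\langle\xi,X\rangle .$$

When $\|\xi\|\le\theta$, the input lies in $\mathcal R$, so $\mathbb E_\omega\mathrm{Reg}(v+\xi,X)\le(1+\theta)\varepsilon$. Otherwise use $\mathrm{Reg}(v+\xi,X)\le\Delta(1+\|\xi\|)$ and Cauchy–Schwarz. ∎

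Call a random vector $v$ *$B$-subgaussian* if $\mathbb Ee^{\langle z,v\rangle_B}\le e^{\|z\|_B^2/2}$ for all $z\in E$. Such a vector is centered.

**Lemma 8 (Conditional means).** *If $v$ is $B$-subgaussian and $X$ takes finitely many values, then $\bar v=\mathbb E[v\mid X]$ is $B$-subgaussian and $\mathbb E\|\bar v\|_B^2\le2I(v;X)$.*

*Proof.* The first claim is Jensen's inequality. For each value $x$, the Donsker–Varadhan inequality gives

$$\langle z,\bar v(x)\rangle_B\le\mathrm{KL}(P_{v\mid x}\|P_v)+\|z\|_B^2/2 .$$

Take $z=\bar v(x)$ and average over $x$. ∎

#### A.2.2 Proof of Theorem 5

Define

$$f(V,B)=\sup\big\{\mathbb Eh(v):\ v\in\mathcal R\cap V\text{ almost surely},\ v\text{ is }B\text{-subgaussian}\big\}.$$

Since $\mathbb E\langle v,x_0\rangle=0$, we have $0\le f\le\Delta$. We first show that small $f$ gives an accurate Q-basis. We then use the given scheme to make $f$ small.

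**Lemma 9 (Duality).** *Write $f=f(V,B)$, and let $g$ be standard Gaussian in $(V,B)$.*

*(a) Every $B$-subgaussian $v\in V$ satisfies $\mathbb Eh(v)\le(1+\mathbb E\|v\|)f$.*

*(b) There are functionals $(u_x)_{x\in\mathcal X}$ with $\|u_x\|_*\le f$ and $\mathbb E\max_x\langle g,x-u_x\rangle\le f$.*

*Proof.* (a) Put $s=\max(1,\|v\|)$ and $\bar s=\mathbb Es$. Let $v'$ have the law of $v/s$ under the measure with density $s/\bar s$. Then $v'\in\mathcal R\cap V$ is centered, and $\mathbb Eh(v')=\mathbb Eh(v)/\bar s$.

The function $\varphi(y)=e^y-1-y$ is convex, nonnegative and zero at zero. Hence $s\varphi(y/s)\le\varphi(y)$. Since $\bar s\ge1$,

$$\mathbb Ee^{\langle z,v'\rangle_B}=1+\mathbb E\big[s\,\varphi(\langle z,v\rangle_B/s)\big]/\bar s\le1+\mathbb E\varphi(\langle z,v\rangle_B)=\mathbb Ee^{\langle z,v\rangle_B}.$$

So $v'$ is $B$-subgaussian, and $\mathbb Eh(v)\le\bar sf\le(1+\mathbb E\|v\|)f$.

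(b) Consider the game with payoff $\mathbb E\langle g,X-u_X\rangle$. The minimizer chooses $(u_x)$ with $\|u_x\|_*\le f$, a compact convex set. The maximizer chooses a randomized rule for selecting $X\in\mathcal X$ from $g$. The payoff depends on the rule only through the tuple $(\mathbb E[g\mathbf 1_{X=x}])_x$. These tuples form a finite-dimensional convex set, and the payoff is affine in each argument. The minimax theorem therefore applies.

For a fixed rule, $v=\mathbb E[g\mid X]$ is $B$-subgaussian. By (a), the best response has payoff

$$\mathbb E\langle v,X\rangle-f\,\mathbb E\|v\|\le\mathbb Eh(v)-f\,\mathbb E\|v\|\le f.\qquad∎$$

Call $(V,B)$ *admissible* if $\|r\|_B^2\le m$ for all $r\in\mathcal R$.

**Lemma 10 (Designing the noise).** *Let $(V,B)$ be admissible. There are a centered Gaussian vector $\xi\in V$ and an admissible pair $(V_+,B_+)$, with $V_+$ of codimension at most $m/\kappa^2$ in $V$, such that:*

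*(a) $\xi/\kappa$ is $B$-subgaussian, $\mathbb E\|\xi\|^2\le\kappa^2$, and $\Pr(\|\xi\|>\kappa+t)\le e^{-t^2/2}$ for $t\ge0$;*

*(b) for every bounded random $v\in V_+$, with $v,\xi,\omega$ independent,*

$$I\big(v;\ \omega,\Phi_\omega(v+\eta\xi)\big)\le\mathbb E\|v\|_{B_+}^2/(2\Lambda).$$

*Proof.* We may assume $V\ne\{0\}$. Use coordinates on $E$ in which $B=I$, and let the columns of $J$ be an orthonormal basis of $V$. Define the compact convex sets

$$\mathcal C=\operatorname{conv}\{rr^\top:r\in\mathcal R\},\qquad\mathcal G=\{G:\ 0\preceq G\preceq\kappa^2I,\ JGJ^\top\preceq\Sigma\text{ for some }\Sigma\in\mathcal C\}.$$

Both contain positive definite matrices. Fix a positive definite $G_0\in\mathcal G$.

*Choice of covariance.* Let the rows of $U_\omega$ be an orthonormal basis of the row space of $\Phi_\omega J$. There are at most $K$ rows. Let $G_1$ maximize

$$G'\mapsto\mathbb E_\omega\log\det\big(U_\omega(G_0+G')U_\omega^\top\big)$$

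over $\mathcal G$. The matrices involved are uniformly positive definite, so we may differentiate under the expectation. Put

$$G=\tfrac12(G_0+G_1)\in\mathcal G,\qquad M=\mathbb E_\omega\,U_\omega^\top(U_\omega GU_\omega^\top)^{-1}U_\omega .$$

The gradient at $G_1$ is $M/2$, and $\operatorname{tr}(MG)\le K$. First-order optimality gives

$$\operatorname{tr}(MG')\le\operatorname{tr}(MG_1)\le2\operatorname{tr}(MG)\le2K\qquad\text{for all }G'\in\mathcal G.\tag{3}$$

Let $\xi\sim N(0,JGJ^\top)$.

*Proof of (a).* Subgaussianity follows from $G\preceq\kappa^2I$. The covariance of $\xi$ is dominated by a convex combination $\Sigma=\sum_ip_ir_ir_i^\top$ with $r_i\in\mathcal R$. Comparison gives

$$\mathbb E\|\xi\|^2\le\mathbb E\Big\|\sum_i\sqrt{p_i}\,g_ir_i\Big\|^2\le\kappa^2 .$$

Also $y^\top\Sigma y\le1$ whenever $\|y\|_*\le1$. So $\|\xi\|$ is a $1$-Lipschitz function of a standard Gaussian vector, and concentration gives the tail bound.

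*Choice of $(V_+,B_+)$.* By (3), the program

$$\max\big\{\operatorname{tr}(MG'):\ G'\succeq0,\ \Sigma\in\mathcal C,\ JG'J^\top\preceq\Sigma,\ G'\preceq\kappa^2I\big\}$$

has value at most $2K$. Its last two constraints hold strictly at $G'=0$ and $\Sigma\succ0$. By Lagrange duality under Slater's condition, there are $A,A'\succeq0$ such that, for all $G'\succeq0$ and $\Sigma\in\mathcal C$,

$$\operatorname{tr}(MG')+\operatorname{tr}\big(A(\Sigma-JG'J^\top)\big)+\operatorname{tr}\big(A'(\kappa^2I-G')\big)\le2K .$$

Taking first $G'=0$, and then $G'$ arbitrarily large, gives

$$r^\top Ar+\kappa^2\operatorname{tr}A'\le2K\quad(r\in\mathcal R),\qquad M\preceq J^\top AJ+A'.$$

Set $B_+=\frac m{4K}A+\frac12B$. It is positive definite, and $\|r\|_{B_+}^2\le m$ on $\mathcal R$. Let $V_+$ be the image under $J$ of the span of the eigenvectors of $A'$ with eigenvalue at most $2K/m$. Since $\operatorname{tr}A'\le2K/\kappa^2$, at most $m/\kappa^2$ eigenvectors are excluded. For $v=Ja\in V_+$,

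$$a^\top Ma\le v^\top Av+\tfrac{2K}m\|v\|_B^2=\tfrac{4K}m\|v\|_{B_+}^2.\tag{4}$$

*Proof of (b).* Given $\omega$, the observation is a function of $U_\omega a+N(0,\eta^2U_\omega GU_\omega^\top)$. Mutual information is at most the average divergence from any fixed reference law. We use the law of the noise alone. By (4), the information is at most

$$\frac{\mathbb E\,a^\top Ma}{2\eta^2}\le\frac{2K}{m\eta^2}\mathbb E\|v\|_{B_+}^2=\frac{\mathbb E\|v\|_{B_+}^2}{2\Lambda}.\qquad∎$$

**Lemma 11 (Contraction).** *The pair from Lemma 10 satisfies $f(V_+,B_+)\le7q\varepsilon+\frac12f(V,B)$.*

*Proof.* Write $f=f(V,B)$. By Lemmas 9(a) and 10(a), $\mathbb Eh(\xi)\le2\kappa f$. By the choice of $\eta$,

$$\mathbb Eh(\eta\xi)\le\frac f{4q},\qquad\mathbb E\|\eta\xi\|^2\le1,\qquad\Pr(\|\eta\xi\|>1)\le\Big(\frac\varepsilon{2\Delta}\Big)^2 .$$

Let $v_0\in\mathcal R\cap V_+$ be $B_+$-subgaussian. For $j=0,\dots,q$, let $X_j$ be the output of the scheme on $(v_j+\eta\xi)/2$, with fresh copies of $\xi$ and $\omega$. Define

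$$v_{j+1}=\mathbb E[v_j\mid X_j].$$

Each $v_j$ lies in the convex set $\mathcal R\cap V_+$ and is $B_+$-subgaussian. Lemma 7 with $\theta=1$ gives

$$\mathbb Eh(v_j)\le3\varepsilon+\frac f{4q}+\mathbb E\langle v_j,X_j\rangle.\tag{5}$$

The last term equals $\mathbb E\langle v_{j+1},X_j\rangle$, which is at most $\mathbb Eh(v_{j+1})$.

Lemma 8, data processing and Lemma 10(b) give

$$\mathbb E\|v_{j+1}\|_{B_+}^2\le2I(v_j;X_j)\le\Lambda^{-1}\mathbb E\|v_j\|_{B_+}^2 .$$

Since $\|v_0\|_{B_+}^2\le m$, it follows that $2I(v_q;X_q)\le m/\Lambda^{q+1}=\varepsilon^2/\Delta^2$.

The function $\langle v,x-x_0\rangle$ is bounded in absolute value by $\Delta$. Its mean is zero under the product of the laws of $v_q$ and $X_q$. Pinsker's inequality therefore gives

$$\mathbb E\langle v_q,X_q\rangle\le\Delta\sqrt{2I(v_q;X_q)}\le\varepsilon .$$

Chaining (5) over $j=0,\dots,q$ yields

$$\mathbb Eh(v_0)\le(q+1)\Big(3\varepsilon+\frac f{4q}\Big)+\varepsilon\le7q\varepsilon+\frac f2.\qquad∎$$

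*Proof of Theorem 5.* Start with $V=\ker x_0$ and any inner product, scaled to be admissible. Apply Lemmas 10 and 11 a total of $\lceil\log_2(\Delta/\varepsilon)\rceil$ times. This gives an admissible pair $(V,B)$ with the stated codimension and

$$f=f(V,B)\le14q\varepsilon+\varepsilon\le15q\varepsilon.\tag{6}$$

Take $(u_x)$ from Lemma 9(b), and use the corrections $u_x-u_{x_0}$, of dual norm at most $2f$. With $\zeta=\hat r-r$, the estimation error at $x$ is

$$\langle\zeta,x-u_x+u_{x_0}\rangle-\langle r,u_x-u_{x_0}\rangle .$$

Since $\zeta\in V\subseteq\ker x_0$, the first term equals $\langle\zeta,(x-u_x)-(x_0-u_{x_0})\rangle$. By Lemma 6, its expected maximal absolute value is at most $6f\sqrt{m/n}\le6f$. The second term is at most $2f$ in absolute value. The total is at most $8f\le120q\varepsilon$. ∎

**Remark 1 (A single Gaussian distribution).** Draw $n+d$ i.i.d. features $g_k+t\sum_jY_{kj}e_j$. Here the $g_k$ are standard Gaussian in $(V,B)$, and $Y$ is an independent standard Gaussian $(n+d)\times d$ matrix.

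Take $n$ orthonormal coefficient vectors orthogonal to the columns of $Y$. The corresponding combinations of the features are independent standard Gaussians of $V$. The combinations given by the rows of $t^{-1}Y^\dagger$ converge to $e_1,\dots,e_d$ in $L^2$ as $t\to\infty$, because $\mathbb E\|Y^\dagger\|_F^2=d/(n-1)$. Using these combinations in (2) gives error at most $121q\varepsilon$ for large $t$, uniformly over $\mathcal R$.

**Remark 2 (Bounded rewards).** The little Grothendieck theorem [16] states that if $B\succeq0$ and $r^\top Br\le m$ on the unit cube, then $B\preceq\frac\pi2m\operatorname{diag}(\rho)$ for some probability vector $\rho$. By comparison, enlarging $B$ preserves the conclusion of Lemma 9(b). After doubling $n$, we may therefore take $B$ to be an $L^2(\rho)$ inner product. The weights in (2) are then correlations between reward and features under the distribution $\rho$.

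#### A.2.3 Reference distributions for kernel balls

From now on the norm is Euclidean. For a standard Gaussian $g_V$ in $V$, define

$$W_V(L)=\sup\{\mathbb E\langle g_V,X\rangle:\ X\in\mathcal X\text{ random},\ I(g_V;X)\le L\},\qquad W=W_E .$$

Let $T(\nu_0,L)=\{\mathbb E_\nu x:\mathrm{KL}(\nu\|\nu_0)\le L\}$. This is the compact convex set over which the soft planner optimizes. We need two bounds:

$$\mathbb E\max_{y\in T(\nu_0,L)}\langle g_V,y\rangle\le W_V(L),\qquad\mathbb E\langle g_V,u_X\rangle\le\max_x\|u_x\|_*\sqrt{2I(g_V;X)} .\tag{7}$$

For the first, draw $X$ from the maximizing $\nu$ and use $I(g_V;X)\le\mathbb E\,\mathrm{KL}(\nu\|\nu_0)$. The second holds for any $(u_x)$, by Lemma 8 and Cauchy–Schwarz. Taking $u_x=x-x_0$ gives $W(L)\le\Delta\sqrt{2L}$.

**Lemma 12.** *Let a scheme with $K\ge1$ features have regret at most $\varepsilon$. For $\eta,\tau\in(0,1]$, put*

$$\delta=(1+2\sqrt\eta)\varepsilon+\frac{2\eta W(K)}{\sqrt K}+2\Delta e^{-K/(4\eta)},\qquad L_0=K\log(2/\eta).$$

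*There is a $\nu_0$ such that, for every $r\in\mathcal R$, the set $T(\nu_0,(1+1/\tau)L_0)$ contains a point with regret at most $(1+\tau)\delta$.*

*Proof.* Let $v\in\mathcal R$ be a finitely supported random vector, and put $\Sigma=\mathbb Evv^\top$. Its eigenvalues $\lambda_i$ sum to at most $1$. Let $\Gamma$ have the same eigenvectors, with eigenvalues $\eta^2\min(\lambda_i,1/K)$. Define $X$ as in Lemma 7, with $\xi\sim N(0,\Gamma)$ and $\theta=2\sqrt\eta$.

*Information.* Work in the range of $\Gamma$, which contains $v$. Given $\omega$, the output depends only on an orthogonal projection of $\Gamma^{-1/2}(v+\xi)$ of rank at most $K$. The noise in this projection is standard Gaussian. The signal has second moment at most

$$\eta^{-2}\sum_{\text{top }K}\max(1,K\lambda_i)\le2K/\eta^2 .$$

The capacity formula for the Gaussian channel gives $I(v;X)\le\frac K2\log(1+2/\eta^2)\le L_0$.

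*Regret.* We have $\mathbb E\|\xi\|^2\le\eta^2$ and $\Gamma\preceq\eta^2I/K$. Concentration gives $\Pr(\|\xi\|>\theta)\le e^{-K/(2\eta)}$.

Let $\bar\xi=\mathbb E[\xi\mid\omega,\Phi_\omega\xi]$. Given $\omega$, it is a centered Gaussian vector in a subspace of dimension at most $K$, with covariance at most $\eta^2I/K$. Hence

$$\mathbb E\langle\xi,X\rangle=\mathbb E\langle\bar\xi,X\rangle\le\frac\eta{\sqrt K}\sup_{\dim F\le K}\mathbb Eh(P_Fg),$$

where $P_F$ is the orthogonal projection and $g$ is standard Gaussian in $E$.

To bound the supremum, let $X'$ maximize $\langle P_F(g+g'),x\rangle$ for an independent copy $g'$. Then $I(g;X')\le\frac K2\log2\le K$. By symmetry, $\mathbb E\langle g,X'\rangle=\mathbb Eh(P_Fg)/\sqrt2$. So the supremum is at most $\sqrt2\,W(K)$, and Lemma 7 gives $\mathbb E\,\mathrm{Reg}(v,X)\le\delta$.

*One reference for all rewards.* Put $\lambda=\tau\delta/L_0$ and

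$$\Psi(r,\nu_0)=\min_\nu\big\{\mathbb E_\nu\mathrm{Reg}(r,x)+\lambda\,\mathrm{KL}(\nu\|\nu_0)\big\}=-\lambda\log\mathbb E_{\nu_0}e^{-\mathrm{Reg}(r,x)/\lambda}.$$

This function is continuous, and convex in $\nu_0$. For each $v$ as above, take $\nu_0$ to be the law of $X$ and $\nu$ its conditional law given $v$. This shows that $\min_{\nu_0}\mathbb E\Psi(v,\nu_0)\le\delta+\lambda L_0=(1+\tau)\delta$.

By the minimax theorem, a single $\nu_0$ has $\Psi(r,\nu_0)\le(1+\tau)\delta$ for all $r\in\mathcal R$. Both terms defining $\Psi$ are nonnegative, which gives the two claimed bounds. ∎

#### A.2.4 Proof of Theorem 2

Take the pair $(V,B)$ from (6) with $q=\lceil\ell\rceil$, and $(u_x)$ from Lemma 9(b). Then $d=O(K\ell^3)$, $m=O(K\ell^2)$ and $f=O(\ell\varepsilon)$. Here $B$ and $u$ serve only in the analysis.

Admissibility means $B\preceq mI$. So the covariance of $g_V/\sqrt m$ is dominated by that of the standard Gaussian of $(V,B)$. Comparison gives $\mathbb E\max_x\langle g_V,x-u_x\rangle\le f\sqrt m$. With (7),

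$$W_V(L)\le f\big(\sqrt m+\sqrt{2L}\big).\tag{8}$$

(a) Apply Lemma 12 with $\sqrt\eta=\tau\varepsilon/(13\Delta)$. Using $W(K)\le\Delta\sqrt{2K}$ and $e^{-K/(4\eta)}\le4\eta$, we get

$$\delta\le\varepsilon+13\sqrt\eta\,\Delta=(1+\tau)\varepsilon,\qquad L=(1+1/\tau)L_0=O(K\ell/\tau).$$

By Lemma 6 and (7), the soft planner has regret at most $(1+\tau)^2\varepsilon+6W_V(L)/\sqrt n$. By (8), some $n=O(K\ell^4/\tau^3)$ makes the last term at most $\tau\varepsilon$. The total is at most $(1+4\tau)\varepsilon$. Replace $\tau$ by $\tau/4$.

(b) Let $Z$ minimize (1), and let $V'$ be the resulting subspace. It has codimension at most $2D$, and $P_{V'}\preceq4(I-Z)^2$. For $C$ large, $I-P_V$ is feasible in (1). Therefore

$$\mathbb Eh(g_{V'})\le2\,\mathbb Eh((I-Z)g)\le2\,\mathbb Eh(g_V)\le2W_V(\log|\Pi|).$$

By Lemma 6, the greedy regret is at most $12W_V(\log|\Pi|)/\sqrt n$. Now apply (8). ∎

#### A.2.5 Proof of Theorem 3

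Let $c=\max_{0\le k\le n}(k+1)^\alpha\varepsilon_k^*$. Some $r\in\mathcal R$ satisfies $\mathrm{Reg}(r,x)+\mathrm{Reg}(-r,x)=\Delta$ for all $x$. Hence $\Delta\le2\varepsilon_0^*\le2c$.

Choose $\eta\in(0,1]$, depending only on $\alpha$, so small that

$$a=2\log(2/\eta)\quad\text{satisfies}\quad1+8\eta\sqrt a<2^{1/2-\alpha}.$$

Note that $a\ge1$. For $1\le k\le n$ we have $\varepsilon_k^*<ck^{-\alpha}$, so some $k$-feature scheme has regret at most $ck^{-\alpha}$.

Apply Lemma 12 with $\tau=1$, and use $e^{-k/4}\le k^{-1/2}$. This gives a set $T_k=T(\nu_0^{(k)},ak)$ that contains, for every $r\in\mathcal R$, a point with regret at most

$$\delta_k=14ck^{-\alpha}+4\eta W(ak)/\sqrt k .$$

By convex separation, each $x\in\mathcal X$ can be written as $y_x+u_x$ with $y_x\in T_k$ and $\|u_x\|_*\le\delta_k$. The two bounds in (7) now give

$$W(2ak)\le W(ak)+2\sqrt{ak}\,\delta_k=(1+8\eta\sqrt a)\,W(ak)+28\sqrt a\,c\,k^{1/2-\alpha}.$$

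Start from $W(a)\le2c\sqrt{2a}$ and iterate over the powers of two $k\le n$. By the choice of $\eta$, the resulting geometric series is dominated by its last term. Since $W$ is nondecreasing,

$$W(an)\le C_\alpha c\,n^{1/2-\alpha}.\tag{9}$$

By Lemma 6 and (7), the soft planner over $T_n$ has regret at most $\delta_n+6W(an)/\sqrt n$. With (9), this proves the first claim after enlarging $C_\alpha$. Since $\varepsilon_k^*\le\varepsilon_k^{\rm rand}$ and $\varepsilon_0^{\rm rand}\le\Delta$, the first two suprema are equivalent.

For the third supremum we use two standard bounds [17]. Sudakov's inequality says that a $\delta$-separated set $F$ has $\mathbb E\max_F\langle g,y\rangle\ge c_0\delta\sqrt{\log|F|}$ for a universal $c_0>0$. Dudley's chaining bound says that a set $F\subseteq\operatorname{conv}\mathcal X$ with $|F|\le2^n$ has

$$\mathbb E\max_F\langle g,y\rangle=O\Big(\mathsf e_0+\sum_{j\ge0:\,2^j\le n}2^{j/2}\mathsf e_{2^j}\Big).$$

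If $\delta<\mathsf e_n$, then $\operatorname{conv}\mathcal X$ contains a $\delta$-separated set $F$ of size $2^n$. Represent each point of $F$ by a distribution on $\mathcal X$, and draw $X$ from the one that maximizes $g$. This shows $\mathbb E\max_F\langle g,y\rangle\le W(n\log2)$. Sudakov's inequality and (9) then bound $\mathsf e_n$ by a multiple of $cn^{-\alpha}$ that depends only on $\alpha$.

Conversely, suppose $\mathsf e_k\le c'(k+1)^{-\alpha}$ for all $k$. Let $F$ consist of the centers of an optimal cover by $2^n$ balls. Use $n$ Gaussian features, maximize $\hat r$ over $F$, and sample from the corresponding mixture of policies. By Lemma 6 and Dudley's bound, the regret is at most $\mathsf e_n+C_\alpha c'n^{-\alpha}$.

Finally, $\varepsilon_0^*$ and $\mathsf e_0$ both lie in $[\Delta/2,\Delta]$, which handles $k=0$. ∎

#### A.2.6 Proof of Proposition 4

(a) Let $P$ project onto the vectors in $\ker\Phi$ whose coordinates sum to zero. Its rank is at least $N/2-1\ge N/4$, so $P_{ii}\ge1/4$ for some $i$. The normalized $i$-th column $v$ of $P$ has $v_i\ge1/2$ and $\min_jv_j\le0$. The scheme cannot distinguish $v$ from $-v$, and the two regrets sum to $\max_jv_j-\min_jv_j\ge1/2$. The upper bound is Lemma 6 with $w\le\sqrt{2\log N}$.

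(b) In environment $i\in\{1,\dots,N\}$, the start state has two actions. One leads to state $i$ and the other to an extra absorbing state of value zero. The single feature $r_i$ gives zero regret.

Let $P_\omega$ project onto the row space of the shared map $\Phi_\omega$, and let $b_i$ be the coordinate vectors. Choose $i$ with $\mathbb E\|P_\omega b_i\|^2\le K/N$. Take

$$r=\sigma s\,b_i+\xi,\qquad s=\frac1{8\sqrt K},\qquad\xi\sim N\Big(0,\frac I{16N}\Big),$$

where $\sigma$ is a uniform sign. The divergence between the laws of $(\omega,\Phi_\omega r)$ under the two signs is at most $32s^2K=1/2$. By Pinsker's inequality, any decoder takes the action that disagrees with $\sigma$ with probability at least $1/4$.

For $N$ large, $\|\xi\|\le1/2$ and $|\xi_i|\le s/2$ hold together with probability at least $19/20$. So with probability at least $1/5$, the reward lies in $\mathcal R$ and the regret is at least $s/2$. The regret of the scheme is therefore at least $s/10=1/(80\sqrt K)$. ∎

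## B Relationship to Existing Work

**Q-bases.** The architecture of random features, precomputed Q-functions, linear recombination and planning is due to Chen et al. [1]. We change the feature distribution, use correlations in place of ridge regression, and allow learned directions, corrections and a reference distribution. Our theorems concern this variant and not their neural implementation.

**Lower bounds for linear measurements.** Bounding what a linear map reveals through the capacity of a Gaussian channel follows Price and Woodruff [11]. Kunsch et al. [9] also hide signals under Gaussian perturbations.

**Design, duality and information.** Inequality (3) is the optimality condition of Kiefer and Wolfowitz [13], applied to an expected log-determinant. Passing from type 2 to a dominating quadratic form is the idea behind Maurey's extension theorem [14]. Lemma 8 is a vector form of the selection-bias bound of Russo and Zou [15]. To our knowledge, the iteration of conditional means in Lemma 11 and the resulting comparisons in Theorems 1–3 are new.
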